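# Dimension-free affine scaling trajectories for linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the complexity of affine scaling depends on the trajectory that is followed. Consider a strictly feasible primal-dual pair of linear programs with $n$ variables, let $0<\delta\le1$, and put $\Lambda=\ln(1/\varepsilon)\ge \ln 3$. We show that, by raising the weights of at most $\delta n$ variables, by a total of at most $\delta n$, one can turn the central path into a trajectory whose relative derivatives are bounded independently of $n$ over a prescribed reduction of the duality gap by the factor $\varepsilon$. Started on this trajectory, the primal-dual affine scaling algorithm achieves the reduction in $O(\Lambda^2/\delta)$ iterations, and the weighted primal algorithm in $O(\Lambda^6/\delta^4)$ iterations. The same holds for the ordinary central path after at most $\delta n$ redundant inequalities are appended. For large $\Lambda$ and $n\ge\Lambda^2/\delta^2$, the order $\Lambda^2/\delta$ is optimal among methods that stay near the chosen trajectory. Finally, we invert the primal-dual step and obtain well-centered starting points with the same iteration bound for semidefinite programs. These are existence theorems: the weights and starting points depend on the problem and on $\varepsilon$, and we give no fast way to find them.

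*Key words:* Interior-point methods, linear programming, affine scaling algorithms, weighted central paths, iteration complexity, redundant constraints.

## 1. Introduction

The primal affine scaling (PAS) algorithm of Dikin [6] and the primal-dual affine scaling (PDAS) algorithm of Monteiro, Adler and Resende [13] take finite steps along two vector fields. Adler and Monteiro [1] determined the trajectories of these fields and their limits. In particular, the PDAS trajectories are the weighted central paths of Megiddo [12], and every interior point lies on one of them. They suggested that the structure of this family of curves might explain the polynomial behavior of the algorithm.

To our knowledge, all general bounds on the number of steps needed to follow such a curve grow polynomially with the dimension. Let $n$ be the number of variables, suppose that the duality gap is to be reduced by the factor $\varepsilon$, and put $\Lambda=\ln(1/\varepsilon)$. From a centered point, the PDAS algorithm needs $O(n\Lambda^2)$ iterations [13], and path following methods need $O(\sqrt n\Lambda)$ [16]. By changing the weights during the run, Lee and Sidford [10] replace $n$ by the rank of the constraint matrix, up to logarithmic factors. Exponents below $1/2$ are known for special classes, such as unit capacity flows [8, 11] and problems with M-matrices [21]. The recent method of Jiang, Kyng and Zöcklein [7] has only logarithmically many outer iterations, but each one solves a nonlinear system by many first-order steps.

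In the other direction, Sonnevend, Stoer and Zhao [17] and Todd and Ye [18] gave lower bounds of order $n^{1/3}$ for several methods. Deza, Nematollahi and Terlaky [5] bent the central path with redundant constraints until nearly $\sqrt n$ iterations were needed. These lower bounds concern a prescribed path or starting point. They leave open whether a linear program can have only slow trajectories among its well-centered ones.

We show that it cannot. Given any positive weights, we raise their sum by at most a fraction $\delta$ and obtain a trajectory that is analytic, with each coordinate nearly constant, on discs of relative radius of order $\delta/\Lambda$. The classical radius is of order $1/\sqrt n$. Started on this trajectory, the unmodified PDAS algorithm, with a constant step size and no centering, needs $O(\Lambda^2/\delta)$ iterations. The weighted PAS algorithm also needs a number of iterations independent of $n$. For fixed $\delta$ and $\varepsilon=n^{-O(1)}$, the PDAS bound is $O(\log^2n)$.

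Redundant constraints can take the place of the weights, which gives a converse to the construction in [5]. We also show that $\Lambda^2/\delta$ is the correct order for following a trajectory when $\Lambda$ is large and $\Lambda^2/\delta\le\sqrt n\Lambda$.

Giving more weight to coordinates that move too fast is an idea from flow algorithms [3, 8, 11], and the weights in [10] are also defined by a fixed point condition. In those works the weights are revised as the iterates move. Here one weight vector is chosen for the whole trajectory, although changing it changes the trajectory. We resolve this circularity with Brouwer's theorem. Our results therefore do not give a faster algorithm for linear programming. They show that the factor $\sqrt n$ is not forced by the geometry of the weighted central paths.

Section 2 fixes the terminology and states the main theorems. Section 3 contains the fixed point argument, which is applied to the trajectories in Section 4, to the PDAS algorithm in Section 5, and to the PAS algorithm in Section 6. Section 7 proves the lower bound. Section 8 inverts the PDAS step and treats semidefinite programs, and Section 9 contains some remarks.

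## 2. Weighted central paths and the main results

In this section we define the trajectories and the algorithms, and then state what is proved about them. Consider the pair

$$
\text{(P)}\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad 
\text{(D)}\quad \max\{b^Ty:\ A^Ty+z=c,\ z\ge0\},
$$

where $A$ is an $m\times n$ matrix. We represent a dual solution by its slack $z$, and put

$$
S_I=\{x>0:\ Ax=b\},\qquad T_I=\{z>0:\ z\in c+\operatorname{range}A^T\}.
$$

Products, quotients, maxima and inequalities of vectors are taken coordinatewise. The vector of ones is $e$, and $X=\operatorname{diag}(x)$, and similarly for other letters. For $w>0$ we write $|w|=e^Tw$ and $\|f\|_w^2=\sum_jw_jf_j^2$. Throughout, $0<\delta\le1$, $0<\varepsilon\le1/3$ and $\Lambda=\ln(1/\varepsilon)$.

**Assumption 2.1.** The matrix $A$ has rank $m$, and $S_I$ and $T_I$ are non-empty.

For every $u>0$ there is exactly one pair $(x[u],z[u])\in S_I\times T_I$ with $xz=u$, and $x[u]$ minimizes $c^Tx-\sum_ju_j\ln x_j$ on $S_I$ [1, 9, 12]. The duality gap of this pair is $|u|$. By the implicit function theorem, the pair depends continuously on $u$ and on $(A,b,c)$. The *$w$-central path* is the curve

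$$
(x(\mu),z(\mu))=(x[\mu w],z[\mu w]),\qquad \mu>0.
$$

It is the ordinary central path when $w$ is a multiple of $e$. We use the neighborhood

$$
\mathcal N(w)=\{(x,z)\in S_I\times T_I:\ \tfrac12\mu w\le xz\le2\mu w\ \text{ for some }\mu>0\}.
$$

For $x,w>0$, let $\Pi_{x,w}$ be the projection onto $X^{-1}\ker A$ that is orthogonal for $\|\cdot\|_w$. Its kernel is $W^{-1}X\operatorname{range}A^T$. If $xz$ is a multiple of $w$, this kernel equals $Z^{-1}\operatorname{range}A^T$.

A *PDAS step* of size $\alpha$ replaces $(x,z)$ by

$$
x^+=x(e-\alpha p),\qquad z^+=z\big(e-\alpha(e-p)\big),\qquad p=\Pi_{x,xz}\,e. \tag{2.1}
$$

Hence

$$
x^+z^+=(1-\alpha)\,xz\Big(e+\frac{\alpha^2}{1-\alpha}\,p(e-p)\Big). \tag{2.2}
$$

Since $p$ and $e-p$ are orthogonal for $\|\cdot\|_{xz}$, the step multiplies the gap by $1-\alpha$.

The *$w$-PAS algorithm* of [1] moves from $x$ along $-\Delta x(x)$, where

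$$
\Delta x(x)=x\,\Pi_{x,w}(xc/w)=x^2z^E(x)/w. \tag{2.3}
$$

Here $z^E(x)\in c+\operatorname{range}A^T$ is the dual estimate. In (2.3), $c$ may be replaced by any vector of $c+\operatorname{range}A^T$. When $w$ is a multiple of $e$, this is Dikin's direction. The $w$-central path is a trajectory of the PDAS field, and its primal part is a trajectory of the $w$-PAS field [1].

We call the $w$-central path *$\theta$-regular on $[\varepsilon,1]$* if, for each $\bar\mu\in[\varepsilon,1]$, it extends holomorphically to the disc $|\mu-\bar\mu|<\theta\bar\mu$ and satisfies there

$$
|x_j(\mu)-x_j(\bar\mu)|\le\tfrac12x_j(\bar\mu),\qquad |z_j(\mu)-z_j(\bar\mu)|\le\tfrac12z_j(\bar\mu)\qquad\text{for all }j.
$$

Cauchy's estimate then gives $\mu^r|x_j^{(r)}(\mu)|\le\frac12r!\,\theta^{-r}x_j(\mu)$ for all $r\ge1$ and $\mu\in[\varepsilon,1]$, and likewise for $z$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let* (P) *satisfy Assumption 2.1, and let $w^0>0$, $\delta$ and $\varepsilon$ be given. Then there is a vector $w$ with*

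$$
w\ge w^0,\qquad \sum_{j:\,w_j>w_j^0}w_j\le\delta|w^0|, \tag{2.4}
$$

*such that:*

(a) *The $w$-central path is $\delta/(C\Lambda)$-regular on $[\varepsilon,1]$.*

(b) *The PDAS algorithm, started at $(x[w],z[w])$ with a constant step size depending only on $\delta$ and $\varepsilon$, reaches a gap of at most $\varepsilon|w|$ within $C\Lambda^2/\delta$ iterations. Its iterates, and the segments joining them, lie in $\mathcal N(w)$.*

(c) *The $w$-PAS algorithm, started at $x[w]$ with a sequence of step sizes depending only on $\delta$ and $\varepsilon$, stays in $S_I$ and comes within $\varepsilon|w|$ of the optimal value in at most $C\Lambda^6/\delta^4$ iterations.*

Take $w^0=\mu_0e$, where $\mu_0>0$ is arbitrary. The starting point then has $x_jz_j=\mu_0$ for all but at most $\delta n$ indices, $x_jz_j\ge\mu_0$ for all indices, and a gap of at most $(1+\delta)n\mu_0$.

To *append* the redundant inequality $1-t+tx_j\ge0$, where $0\le t\le1$, means to add a variable $x_i\ge0$ of cost zero together with the equation

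$$
x_i=1-t+tx_j. \tag{2.5}
$$

This preserves Assumption 2.1. For $t=1$ it repeats the constraint $x_j\ge0$, for $0<t<1$ it adds a parallel constraint, and for $t=0$ it is vacuous.

**Theorem 2.2.** *Let* (P) *satisfy Assumption 2.1, and let $\mu_0>0$, $\delta$ and $\varepsilon$ be given. One can append at most $\delta n$ inequalities of the form* (2.5) *so that* (a), (b) *and* (c) *of Theorem 2.1 hold for the enlarged problem with $w=\mu_0e$, that is, for its ordinary central path.*

## 3. Balancing the weights

In this section we show how a choice of weights turns a bound on a weighted average into a bound on every coordinate.

A *load of size $\eta$* is a rule that assigns a vector $\ell\ge0$, with one component per variable, to each problem satisfying Assumption 2.1 and each $w>0$. It must have the following properties.

- **(L1)** $\ell$ is continuous in $(A,b,c,w)$.
- **(L2)** $w^T\ell\le\eta|w|$.
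- **(L3)** If $x_i$ is appended by (2.5), then $\ell_i\le\ell_j$, with equality when $t=1$. When $t=0$, the other components of $\ell$ are those of the problem without $x_i$.

A sum of loads is a load, and the sizes add.

Property (L3) will always hold for the same reason. If $x\in S_I$ and $f\in X^{-1}\ker A$, then (2.5) gives

$$
f_i=\kappa f_j,\qquad \kappa=\frac{tx_j}{1-t+tx_j}\in[0,1], \tag{3.1}
$$

with $\kappa=1$ when $t=1$. When $t=0$, row $i$ and column $i$ of $\Pi_{x,w}$ vanish, and the rest of $\Pi_{x,w}$, $x[u]$ and $z[u]$ is unaffected by the new variable.

**Proposition 3.1.** *Let $\ell$ be a load of size $\eta\le\delta/6$, and let* (P) *satisfy Assumption 2.1.*

(a) *For every $w^0>0$ there is a $w$ satisfying* (2.4) *for which $\ell\le e$.*

(b) *For every $\mu_0>0$, one can append at most $\delta n$ inequalities* (2.5) *so that the enlarged problem, with $w=\mu_0e$, has $\ell\le e$.*

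**Proof.** (a) The set $\Omega=\{w\ge w^0:\ |w|\le(1+\delta)|w^0|\}$ is compact and convex. On it, (L2) gives $w^T\ell(w)\le\delta|w^0|$. So the continuous map

$$
w\mapsto\max\{w^0,\ w\,\ell(w)\}
$$

takes $\Omega$ into itself, and by Brouwer's theorem it has a fixed point $w$. There $w_j\ell_j\le w_j$ for all $j$, and $\ell_j=1$ whenever $w_j>w_j^0$. The sum in (2.4) is therefore at most $w^T\ell\le\delta|w^0|$.

(b) Let $\Omega=\{\nu\ge e:\ |\nu|\le(1+\delta)n\}$. For $\nu\in\Omega$ and each $j$, append $n$ inequalities (2.5), with parameters

$$
t_{jk}=\min\{1,\max\{0,\nu_j-k\}\},\qquad k=1,\dots,n.
$$

Let $\ell(\nu)\in\mathbb R^n$ consist of the loads of the original variables in this problem, with all weights equal to $\mu_0$. It is continuous in $\nu$ by (L1).

By (L3) we may delete the vacuous inequalities. For each $j$, this leaves $\lceil\nu_j\rceil-1<\nu_j$ appended inequalities, so there are at most $3n$ variables in all. At least $\lfloor\nu_j\rfloor\ge\nu_j/2$ of the variables are identically equal to $x_j$, and each of these has load $\ell_j(\nu)$. By (L2),

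$$
\nu^T\ell(\nu)\le2\cdot3n\eta\le\delta n.
$$

As in (a), the map $\nu\mapsto\max\{e,\nu\ell(\nu)\}$ has a fixed point, at which $\ell(\nu)\le e$ and $\sum_{j:\nu_j>1}\nu_j\le\delta n$. Thus at most $\delta n$ non-vacuous inequalities have been appended, and their loads are at most 1 by (L3). □

It remains to construct loads for which $\ell\le e$ implies the statements of Theorem 2.1. A load must be defined for all weights, including those for which the statements fail. Each construction therefore truncates the computation that we wish to control. The inequality $\ell\le e$ then shows that the truncation had no effect. In the next three sections, $0<\eta\le1$.

## 4. Regularity of the trajectories

In this section we control all Taylor coefficients of the $w$-central path at once.

Let $H$ be the real Hilbert space of power series $f(\zeta)=\sum_{r\ge1}f_r\zeta^r$ with norm $\|f\|^2=\sum_r r^2f_r^2$. This is the Hardy norm of $f'$ on the unit disc. The Cauchy–Schwarz inequality and the product rule give

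$$
\sup_{|\zeta|\le1}|f(\zeta)|\le\frac{\pi}{\sqrt6}\|f\|,\qquad \|fg\|\le3\|f\|\,\|g\|. \tag{4.1}
$$

On $H^n$ we use the norm $\|f\|_w^2=\sum_jw_j\|f_j\|^2$. Applied to each coefficient, $\Pi_{x,w}$ is an orthogonal projection of $H^n$. Let $T$ be the nearest-point map of $H$ onto the ball of radius $1/9$. It is 1-Lipschitz, and $\|Tf\|\le\|f\|$.

**Proposition 4.1.** *There is a load of size $\eta$ such that $\ell\le e$ implies that the $w$-central path is $\eta/(8000\Lambda)$-regular on $[\varepsilon,1]$.*

**Proof.** Put $\sigma=\eta/(4000\Lambda)$ and $\mu_k=(1-\sigma/2)^k$. We use those $k\ge0$ for which $\mu_k\ge\varepsilon$. There are at most $3\Lambda/\sigma$ of them.

Fix $k$, and let $\Pi=\Pi_{x(\mu_k),w}$. For $f\in H^n$ write $\varphi=\Pi f$ and $\psi=f-\varphi$, and define

$$
F(f)_j=\sigma\zeta-T(\varphi_j)\,T(\psi_j).
$$

For a second element $\tilde f$, (4.1) gives

$$
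\|F(f)_j-F(\tilde f)_j\|\le\tfrac13\big(\|\varphi_j-\tilde\varphi_j\|+\|\psi_j-\tilde\psi_j\|\big).
$$

Square, multiply by $w_j$ and sum. By orthogonality, $F$ has Lipschitz constant at most $\sqrt2/3<1/2$ for $\|\cdot\|_w$. It therefore has a unique fixed point $f^k=\varphi^k+\psi^k$, which depends continuously on $(A,b,c,w)$ and satisfies

$$
\|\varphi^k\|_w\le\|f^k\|_w\le2\|F(0)\|_w=2\sigma|w|^{1/2}.
$$

Define

$$
\ell_j=18^2\sum_k\|\varphi_j^k\|^2.
$$

Then $w^T\ell\le18^2\,(3\Lambda/\sigma)\,4\sigma^2|w|\le\eta|w|$. The coefficients of $\varphi^k$ lie in $X(\mu_k)^{-1}\ker A$, so (L3) follows from (3.1) and the observation after it.

Suppose that $\ell\le e$, and drop the index $k$ from $\varphi$ and $\psi$. Then $\|\varphi_j\|\le1/18$. The fixed point equation gives

$$
\|\psi_j\|\le\sigma+\tfrac1{18}+\tfrac16\|\psi_j\|,
$$

so $\|\psi_j\|\le1/9$. Thus $T$ fixes $\varphi_j$ and $\psi_j$, and the equation becomes

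$$
(1+\varphi_j(\zeta))(1+\psi_j(\zeta))=1+\sigma\zeta.
$$

By (4.1), $|\varphi_j|$ and $|\psi_j|$ are at most $1/7$ on the unit disc. For real $\zeta\in(-1,1)$, the pair

$$
x(\mu_k)(e+\varphi(\zeta)),\qquad z(\mu_k)(e+\psi(\zeta))
$$

lies in $S_I\times T_I$ and has product $\mu_k(1+\sigma\zeta)w$. It is therefore the point of the path with parameter $\mu_k(1+\sigma\zeta)$. This extends the path to the disc $|\mu-\mu_k|<\sigma\mu_k$.

Every $\bar\mu\in[\varepsilon,1]$ lies in some interval $(\mu_{k+1},\mu_k]$, and the corresponding disc contains the disc $|\mu-\bar\mu|<\sigma\bar\mu/2$. On the latter, each coordinate differs from its value at $\bar\mu$ by a fraction of at most $(2/7)/(6/7)<1/2$. □

## 5. The primal-dual affine scaling algorithm

We next treat the discrete PDAS algorithm, for an arbitrary sequence of step sizes with a small sum of squares.

**Proposition 5.1.** *Let $\alpha_0,\alpha_1,\dots\ge0$ satisfy $\sum_k\alpha_k^2\le\eta/400$. There is a load of size $\eta$ such that $\ell\le e$ implies the following. The PDAS iterates from $(x[w],z[w])$ with these step sizes, and the segments joining them, lie in $\mathcal N(w)$. The $k$th iterate has gap $|w|\prod_{i<k}(1-\alpha_i)$.*

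**Proof.** Put $\mu_k=\prod_{i<k}(1-\alpha_i)$ and $\beta_k=\alpha_k^2/(1-\alpha_k)$. Starting from $u^0=w$, define

$$
(x^k,z^k)=(x[\mu_ku^k],z[\mu_ku^k]),\qquad p^k=\Pi_{x^k,u^k}\,e.
$$

Let $u^{k+1}$ be the vector

$$
u^k\big(e+\beta_kp^k(e-p^k)\big), \tag{5.1}
$$

with each coordinate truncated to the interval $[w_j/2,\,2w_j]$. Set

$$
\ell_j=100\sum_k\alpha_k^2(p_j^k)^2.
$$

Since $p^k$ is an orthogonal projection of $e$,

$$
\|p^k\|_w^2\le2\|p^k\|_{u^k}^2\le2|u^k|\le4|w|.
$$

This gives (L2). It also shows that the series converges locally uniformly, which gives (L1). Property (L3) follows from (3.1) and the observation after it.

Suppose that $\ell\le e$. Since $\alpha_k\le1/20$, the Cauchy–Schwarz inequality gives, for each $j$,

$$
\sum_k\beta_k|p_j^k(1-p_j^k)|\le\frac{20}{19}\Big(\frac1{200}+\frac1{100}\Big)<\frac1{50}.
$$

By induction, every vector (5.1) lies between $0.98w$ and $1.03w$, so no truncation occurs.

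Moreover, $\alpha_k|p_j^k|\le0.1$ and $\alpha_k|1-p_j^k|\le0.15$. The PDAS step from $(x^k,z^k)$ therefore ends in $S_I\times T_I$. By (2.2) its endpoint has product $\mu_{k+1}u^{k+1}$, so it is $(x^{k+1},z^{k+1})$.

Finally, apply (2.2) with a step $t\in[0,\alpha_k]$. The product at that point of the segment, divided by $(1-t)\mu_k$, lies coordinatewise between $u^k$ and $u^{k+1}$. Hence the segment lies in $\mathcal N(w)$. □

This load does not involve $\varepsilon$, so one starting point can serve for all accuracies.

**Corollary 5.1.** *Let* (P) *satisfy Assumption 2.1, let $w^0>0$, and let the step sizes $\alpha_k\ge0$ satisfy $\sum_k\alpha_k^2\le\delta/2400$. There is a $w$ satisfying* (2.4) *such that the entire PDAS sequence from $(x[w],z[w])$ lies in $\mathcal N(w)$.*

**Proof.** Combine Propositions 3.1(a) and 5.1, with $\eta=\delta/6$. □

For example, let $\alpha_k$ be a small constant times $\sqrt\delta/(\sqrt{k+2}\,\ln(k+2))$. Then, for every $\varepsilon$, this one sequence reduces the gap by the factor $\varepsilon$ in $O\big((\Lambda^2/\delta)\ln^2(2\Lambda/\delta)\big)$ iterations.

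## 6. The primal affine scaling algorithm

In this section we treat the $w$-PAS algorithm and complete the proofs of the main theorems. The algorithm has no dual iterates, so we supply them by averaging the dual estimates. Such averages were used by Tseng and Luo [19], and they are the discrete counterpart of the dual trajectories in [1].

Suppose that $x\in S_I$, $z\in T_I$ and $xz=\mu w(e-d)$. For $\alpha>0$ put

$$
x^+=x-\frac\alpha\mu\Delta x(x),\qquad z^+=\frac{z+\alpha z^E(x)}{1+\alpha},\qquad \mu^+=\frac{\mu}{1+\alpha}.
$$

By (2.3), $x^+=x(e-\rho)$, where $\rho=\alpha\Pi_{x,w}(e-d)$, and $\alpha xz^E(x)=\mu w\rho$. Consequently

$$
x^+z^+=\mu^+w(e-d^+),\qquad d^+=d(e-\rho)+\rho^2. \tag{6.1}
$$

An error $d_j$ is thus amplified when $x_j$ grows. The load must control this growth as well as the lengths of the steps.

**Proposition 6.1.** *There are an integer $K=O(\Lambda^6/\eta^4)$, depending only on $\eta$ and $\varepsilon$, and a load of size $\eta$ such that $\ell\le e$ implies the following. With $\alpha=2\Lambda/K$ and $\mu_k=(1+\alpha)^{-k}$, the iterates*

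$$
x^0=x[w],\qquad x^{k+1}=x^k-(\alpha/\mu_k)\Delta x(x^k)\qquad(0\le k<K)
$$

*lie in $S_I$, and $c^Tx^K$ is within $\varepsilon|w|$ of the optimal value.*

**Proof.** Put

$$
B=\lceil32\Lambda^2/\eta\rceil,\qquad M=8B^2/\eta,\qquad h=\lceil3(1+M)\rceil,\qquad K=Bh.
$$

The steps are divided into $B$ blocks of length $h$. Since $\alpha\le1$, we have $\mu_K\le\varepsilon$.

We first define a truncated sequence, starting from $d^0=0$. Let $(x^k,z^k)$ be the interior pair with product $\mu_kw(e-d^k)$, and let $\rho^k=\alpha\Pi_{x^k,w}(e-d^k)$. Let $d^{k+1}$ be $d^k(e-\rho^k)+(\rho^k)^2$, with each coordinate truncated to $[0,1/2]$. Define

$$
\ell_j=4h\sum_{k<K}(\rho_j^k)^2+\frac1M\sum_{0\le r<s\le B}\max\Big\{0,\ \frac{x_j^{sh}}{x_j^{rh}}-1\Big\}.
$$

Property (L1) is clear. Property (L3) follows as before, since $\rho^k$ and $x^k/x^i-e$ are vectors of the kind covered by (3.1).

For (L2), note that $\|\rho^k\|_w^2\le\alpha^2|w|$. The first term therefore contributes at most

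$$
4hK\alpha^2|w|=16\Lambda^2|w|/B\le\eta|w|/2.
$$

For the second term we use a standard argument (see [20]). If $i\le k$, the identity $(x^k-x^i)^T(z^k-z^i)=0$ gives

$$
(x^k)^Tz^i\le(x^i)^Tz^i+(x^k)^Tz^k\le2\mu_i|w|.
$$

Since $z^i\ge\mu_iw/(2x^i)$, it follows that $\sum_jw_jx_j^k/x_j^i\le4|w|$. The second term thus contributes at most $4B^2|w|/M=\eta|w|/2$.

Now suppose that $\ell\le e$. Then $\sum_k(\rho_j^k)^2\le1/(4h)$, so the sum of $|\rho_j^k|$ over any block is at most $1/2$. We prove by induction that no truncation occurs and that $x^{k+1}=x^k(e-\rho^k)$.

Assume this for the steps before step $k$. Up to index $k$, a coordinate grows by a factor of at most 2 within a block, and by a factor of at most $1+M$ between any two block boundaries. Hence $x^k\le4(1+M)x^i$ for all $i\le k$. The value of $d^{k+1}$ before truncation is

$$
\sum_{i\le k}(\rho^i)^2\prod_{l=i+1}^k(e-\rho^l).
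$$

Each product is positive and at most $\frac32\cdot4(1+M)e$. The sum therefore lies between $0$ and $6(1+M)e/(4h)\le e/2$, and it is not truncated.

By (6.1), the pair $(x^+,z^+)$ computed from $(x^k,z^k)$ has the positive product $\mu_{k+1}w(e-d^{k+1})$, and $x^+>0$. So it equals $(x^{k+1},z^{k+1})$, which completes the induction. The final duality gap is at most $\mu_K|w|\le\varepsilon|w|$. □

**Proof of Theorems 2.1 and 2.2.** Take $\eta=\delta/18$. In Proposition 5.1 use $K'=\lceil400\Lambda^2/\eta\rceil$ steps of size $\Lambda/K'$, followed by steps of size zero. The squares of these steps sum to at most $\eta/400$, and $(1-\Lambda/K')^{K'}\le\varepsilon$.

The sum of the loads of Propositions 4.1, 5.1 and 6.1 has size $\delta/6$. Apply part (a) of Proposition 3.1 to it for Theorem 2.1, and part (b) for Theorem 2.2. In either case each of the three loads is at most $e$. □

## 7. A matching lower bound

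In this section we show that the dependence on $\Lambda$ and $\delta$ in parts (a) and (b) of Theorem 2.1 cannot be improved. The bound allows both reweighting and arbitrary redundant inequalities. By the latter we mean affine functions that are positive on $S_I$, each appended with its own slack variable. Planar examples with many constraints tangent to a curve have been used for other lower bounds, for instance by Powell [15]. Here the example must withstand every admissible choice of weights.

**Theorem 7.1.** *Let $\Lambda\ge2000$ and $n\ge\Lambda^2/\delta^2$. There is a problem* (P) *with $n$ variables, satisfying Assumption 2.1, with the following property. Append any redundant inequalities, and choose any weights $w\ge e$ for the enlarged problem with $|w|\le(1+\delta)n$. Then every polygonal curve in $\mathcal N(w)$ from a point with gap at least $32$ to a point with gap at most $64\varepsilon$ has at least $\Lambda^2/(48000\,\delta)$ segments.*

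**Proof.** Put $\gamma=1000\delta/\Lambda\le1/2$, $M=\lceil\Lambda/(4\gamma)\rceil$ and $a_i=\exp(-i\gamma)$. Our hypotheses give $M+2\le\delta n/2$, so $N=n-M-2\ge n/2$. Consider the problem of minimizing $r$ over the points $(r,s)\in\mathbb R^2$ satisfying

$$
r\ge0,\qquad r-2a_is+a_i^2\ge0\quad(0\le i\le M),\qquad s\ge0\quad(\text{repeated }N\text{ times}).
$$

Let (P) be its standard form in the $n$ slack variables. It has interior points, its optimal value is 0, and its optimal set is bounded. Hence Assumption 2.1 holds [1, Proposition 2.1].

*Step 1: the optimality conditions.* The directions $(1,0)$ and $(2,1)$ are recession directions of the feasible set. So each inequality, original or appended, is of one of two kinds. Either it does not involve $r$ and its slack is nondecreasing in $s$, or its slack is, after scaling,

$$
g_i=r-2a_i's+(a_i')^2+\kappa_i\qquad\text{with }a_i'\le1.
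$$

Let $I$ index the inequalities of the second kind with $a_i'>0$. For $i\in I$ the point $((a_i')^2,a_i')$ is feasible, so $\kappa_i\ge0$ and

$$
g_i\ge r-s^2+(s-a_i')^2. \tag{7.1}
$$

The $N$ copies of $s\ge0$ carry weight at least $N$, so $\sum_{i\in I}w_i\le(1+\delta)n-N\le2\delta n$.

Take a point of $\mathcal N(w)$ with product $u$, where $\mu w/2\le u\le2\mu w$. Its coordinates $(r,s)$ minimize $r$ plus the logarithmic barrier with weights $u$. The copies of $s\ge0$ have total $u$-weight at least $\mu n/4$. Differentiating in $r$ and in $s$, and dropping terms of known sign, we obtain

$$
\sum_{i\in I}\frac{u_i}{g_i}\le1,\qquad \frac{\mu n}{4s}\le\sum_{i\in I}\frac{2a_i'u_i}{g_i}. \tag{7.2}
$$

*Step 2: the curve covers a long interval.* By (7.2), $s\ge\mu n/8$. The gap is $|u|\le4\mu n$, so $s\ge1$ at the start of the curve.

At the end of the curve, $r\le64\varepsilon$. If we had $s\ge\exp(-\Lambda/4)\ge a_M$ there, then

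$$
r\ge a_M^2\ge\exp(-\Lambda/2-1)>64\varepsilon,
$$

which is impossible. Hence $s$ takes every value in $J=[\exp(-\Lambda/4),1]$. We measure sets of values of $s$ by $ds/s$, so that $J$ has measure $\Lambda/4$.

*Step 3: the neighborhood is usually thin.* Define

$$
\Phi(s)=\sum_{i\in I}\frac{w_ia_i's}{\gamma^2s^2+(s-a_i')^2}.
$$

Substituting $t=a_i'/s$ in each term gives

$$
\int_0^\infty\Phi(s)\,\frac{ds}s=\sum_{i\in I}w_i\int_0^\infty\frac{dt}{\gamma^2+(1-t)^2}\le\frac{2\pi\delta n}{\gamma}.
$$

The set $E=\{s>0:\Phi(s)\ge n/16\}$ therefore has measure at most $32\pi\delta/\gamma<\Lambda/8$.

If a point of $\mathcal N(w)$ has $r-s^2\ge\gamma^2s^2$, then (7.1) and (7.2) give $\mu n/4\le4\mu\Phi(s)$, so $s\in E$. On the other hand, each $s\in J$ is within $\gamma s$ of some $a_i$, and feasibility then gives $r-s^2\ge-\gamma^2s^2$. Thus every point of the curve with $s\in J\setminus E$ satisfies

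$$
|r-s^2|\le\gamma^2s^2. \tag{7.3}
$$

*Step 4: counting segments.* On a segment where $s$ is not constant, $r$ is an affine function of $s$. So $s^2-r=(s-s_1)(s-s_2)$ for some complex numbers $s_1,s_2$. Inequality (7.3) forces $|s-\operatorname{Re}s_l|\le\gamma s$ for $l=1$ or $l=2$. These values of $s$ have measure at most

$$
2\ln\frac{1+\gamma}{1-\gamma}\le6\gamma.
$$

Since $J\setminus E$ has measure at least $\Lambda/8$, there are at least $\Lambda/(48\gamma)$ segments. □

The set $\mathcal N(w)$ does not change when $w$ is scaled. Theorem 7.1 therefore applies to every choice of weights or inequalities permitted in Theorems 2.1 and 2.2, with $w^0=\mu_0e$ and $\mu_0=32/n$. It shows that (b) is optimal up to a constant. The condition $n\ge\Lambda^2/\delta^2$ says exactly that $\Lambda^2/\delta\le\sqrt n\Lambda$.

The radius in (a) is optimal in the same range. Suppose the path is $\theta$-regular with $\theta\le1$, and join its points with parameters $\mu\in[\varepsilon,1]$ and $\mu'=(1-\theta/2)\mu$. Write the second point as $(x(e+\varphi),z(e+\psi))$, where $(x,z)$ is the first. The product along the chord is

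$$
w\big(((1-t)\mu+t\mu')e-t(1-t)\mu\varphi\psi\big),\qquad 0\le t\le1,
$$

with $|\varphi_j\psi_j|\le1/4$. So the chord lies in $\mathcal N(w)$. Since $O(\Lambda/\theta)$ chords suffice, the example forces $\theta=O(\delta/\Lambda)$.

## 8. Reversal of the PDAS step and semidefinite programs

In this section we construct fast starting points in a second way, by running the PDAS algorithm backwards. The construction gives no control of the continuous trajectory, and it bounds the products only from below. It is, however, explicit for linear programs, and it extends to semidefinite programs.

Capital letters now denote symmetric $n\times n$ matrices, with the trace inner product. A semidefinite program and its dual are given by two affine spaces, parallel to a subspace $\mathcal L$ and to $\mathcal L^\perp$ respectively. An *interior pair* $(X,Z)$ consists of a positive definite matrix from each space. We assume that one exists. Its gap is $\langle X,Z\rangle$, and its centrality is

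$$
\chi(X,Z)=\frac{n\lambda_{\min}(XZ)}{\langle X,Z\rangle}\in(0,1].
$$

The central path contains a pair with $\chi=1$ for every positive value of the gap.

Let $G\succ0$ be the unique matrix with $GZG=X$. The PDAS step with the Nesterov–Todd scaling [14] leads to $(X-\alpha\Delta X,\,Z-\alpha\Delta Z)$, where

$$
\Delta X\in\mathcal L,\qquad \Delta Z\in\mathcal L^\perp,\qquad \Delta X+G\,\Delta Z\,G=X. \tag{8.1}
$$

It multiplies the gap by $1-\alpha$. From a centered pair, the known bound for this algorithm is $O(n\Lambda^2)$ iterations [4].

**Theorem 8.1.** *Let $0<\alpha<1$. Every interior pair $(X^+,Z^+)$ is the result of a PDAS step of size $\alpha$ from an interior pair $(X,Z)$ satisfying*

$$
\chi(X,Z)\ge\Big(1-\frac{\alpha^2}{(2-\alpha)^2}\Big)\chi(X^+,Z^+). \tag{8.2}
$$

*For a linear program the preceding pair is unique, and it is given by*

$$
(x,z)=\frac{(x^+,z^+)+(1-\alpha)(x[u],z[u])}{2-\alpha},\qquad u=\frac{x^+z^+}{(1-\alpha)^2}. \tag{8.3}
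$$

**Proof.** For $t\in[1-\alpha,1]$ and $G\succ0$, put

$$
\tilde X=GZ^+G/t,\qquad \tilde Z=G^{-1}X^+G^{-1}/t.
$$

We seek $G$ for which $(\tilde X,\tilde Z)$ is an interior pair. Equivalently, we seek a zero of

$$
F_t(G)=P_{\mathcal L^\perp}(GZ^+G-tX^+)-P_{\mathcal L}(G^{-1}X^+G^{-1}-tZ^+),
$$

where $P$ denotes orthogonal projection.

At a zero, $\tilde X-X^+$ and $\tilde Z-Z^+$ are orthogonal. Hence

$$
\operatorname{tr}(GZ^+GZ^+)+\operatorname{tr}(G^{-1}X^+G^{-1}X^+)=(t+t^{-1})\langle X^+,Z^+\rangle.
$$

This bounds both $G$ and $G^{-1}$. So the zeros, for all $t\in[1-\alpha,1]$, lie in one compact subset of the positive definite cone.

For $t=1$, a zero satisfies $E:=GZ^+G-X^+\in\mathcal L$ and $G^{-1}EG^{-1}\in\mathcal L^\perp$. These conditions force $E=0$, so the scaling matrix of $(X^+,Z^+)$ is the only zero. The derivative of $F_1$ there is

$$
H\mapsto P_{\mathcal L^\perp}E'+P_{\mathcal L}(G^{-1}E'G^{-1}),\qquad E'=HZ^+G+GZ^+H.
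$$

If this vanishes, then $E'=0$ by the same argument. Then $H=0$, because $GZ^+$ has positive eigenvalues. Thus $F_1$ has Brouwer degree $\pm1$. By homotopy invariance, $F_t$ has a zero $G$ for $t=1-\alpha$.

With this $t$ and $G$, define the interior pair

$$
X=\frac{X^++t\tilde X}{1+t},\qquad Z=\frac{Z^++t\tilde Z}{1+t}.
$$

Then $GZG=X$ and $X^++GZ^+G=(2-\alpha)X$. It follows that $(X-X^+)/\alpha$ and $(Z-Z^+)/\alpha$ solve (8.1), so the step from $(X,Z)$ ends at $(X^+,Z^+)$.

To prove (8.2), note that for $\tau\ge0$ the inequality $\lambda_{\min}(XZ)\ge\tau^2$ is equivalent to

$$
\begin{pmatrix}X&\tau I\\ \tau I&Z\end{pmatrix}\succeq0.
$$

Hence $\lambda_{\min}(XZ)^{1/2}$ is a concave function of the pair. The matrix $\tilde X\tilde Z$ is similar to $X^+Z^+/t^2$, so

$$
\lambda_{\min}(XZ)\ge\frac4{(1+t)^2}\lambda_{\min}(X^+Z^+).
$$

Together with $\langle X,Z\rangle=\langle X^+,Z^+\rangle/t$, this gives (8.2).

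For a linear program the same formulas apply to diagonal matrices. They give $\tilde x\tilde z=x^+z^+/t^2$, which determines $(\tilde x,\tilde z)=(x[u],z[u])$. Conversely, any preceding pair satisfies $x^++G^2z^+=(2-\alpha)x$ with $G^2=\operatorname{diag}(x/z)$, and so arises from a zero of $F_t$. This proves (8.3) and the uniqueness. □

Formula (8.3) is an exact relation between the discrete algorithm and the continuous trajectories. The preceding iterate lies on a chord of the trajectory through the current one.

**Corollary 8.1.** *Let a semidefinite program have an interior pair, and let $g>0$ and $0<\delta<1$. There is an interior pair with gap $g$ from which $K=\lceil\Lambda^2/\delta\rceil$ PDAS steps of size $\Lambda/K$ reach a gap of at most $\varepsilon g$. All the iterates, including the first, are interior pairs with $\chi\ge1-\delta$.*

**Proof.** Let $\alpha=\Lambda/K<1$. Take the central pair with gap $(1-\alpha)^Kg\le\varepsilon g$, and apply Theorem 8.1 $K$ times. Every pair obtained has $\chi\ge(1-\alpha^2)^K\ge1-K\alpha^2\ge1-\delta$. □

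## 9. Remarks

Interchanging (P) and (D) gives the counterparts of Theorems 2.1 and 2.2 for the dual affine scaling algorithm. We do not know the correct exponents in part (c) of Theorem 2.1. We also do not know whether part (a) has an analogue for semidefinite programs.

Our results are consistent with the exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2], because $\Lambda$ is itself exponentially large in their examples. Nothing here bears on strongly polynomial complexity.

The main question left open is how to find the weights. Proposition 3.1 is not constructive, and the construction in Section 8 starts from a nearly optimal point. Theorem 2.1 does show that no linear program forces a polynomial dependence on $n$, at inverse polynomial accuracy, on all of its well-centered trajectories. A lower bound of that kind for methods that may choose their trajectory would have to rest on the difficulty of making the choice.
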